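# Identification and Inference for the Effect of a Continuous Treatment on the Treated With a Binary Instrumental Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary treatment, an instrumental variable (IV) identifies the effect of treatment on the treated (ETT) when selection is separable, on the logit scale, in the IV and the potential outcome. It has been suggested that a continuous dose may require parametric models for the treatment effect and the dose density. We show that neither is needed. Under a separable model for the distribution function of the dose, a single binary IV globally identifies the joint law of the dose and a potential outcome if and only if the link has a strictly log-concave density. The outcome law, the selection bias function and the dose distribution are unrestricted. For the probit link, every observed law with a bounded likelihood ratio is compatible with exactly one such joint law. If the IV varies continuously over a range, however short, and the selection bias function has full support, the link is identified as well. We construct estimators that are efficient for averages of the dose–response curve and attain the rate of a randomized trial for the curve itself.

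*Keywords:* Counterfactuals; Dose–response; Effect of treatment on the treated; Instrumental variable; Log-concavity; Unmeasured confounding.

## 1. Introduction

Many exposures in epidemiology and the social sciences are doses. A natural question is what would have happened to the people who took dose $a$ had they taken a reference dose $b$. This contrast is the effect of treatment on the treated (ETT). When people choose their own dose, unmeasured confounding prevents a direct comparison. An instrumental variable (IV) can help, but it is often only binary, such as a randomized encouragement, while the doses form a continuum.

For a binary treatment, Liu et al. (2020) treated the potential outcome itself as the unmeasured confounder, following Robins, Rotnitzky and Scharfstein (2000). They proved that the ETT is identified if the IV and the potential outcome do not interact in a logit model for treatment, or in a probit model when the IV is continuous. The treatment effect is left unrestricted. Sun et al. (2018) developed the missing data counterpart, and Park and Tchetgen Tchetgen (2026) studied nonparametric estimation in the binary logit case. Liu et al. left continuous treatments as an open problem. They suggested that a parametric model for the effect and a model for the dose density might be unavoidable.

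Existing IV methods for continuous treatments pay for identification in other ways. Imbens and Newey (2009) require an IV with large support. Torgovitsky (2015) and D'Haultfœuille and Février (2015) allow a binary IV, but require the outcome to be strictly monotone in one scalar unobservable. Masten and Torgovitsky (2016) require individual response curves to lie in a known finite-dimensional space. Chen, Zhang and Cui (2026) assume that the dose density is additive in the IV and the confounder, which can fail for a linear dose equation.

The closest work is that of Chernozhukov et al. (2026), who identify the marginal law of a scalar potential outcome with a binary IV. They assume that a local Gaussian correlation is constant at the two treatment ranks where the dose is received. Imposed at all ranks, this amounts to a Gaussian copula. The ETT at other doses depends on the dependence at all ranks, and the model studied here allows that dependence to involve an arbitrary function of the outcome. Its probit version contains the Gaussian copula. In general the two assumptions are not nested.

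In this paper, we solve the problem left by Liu et al. The main result, Proposition 1, is a necessary and sufficient condition on the link for a binary IV to identify the joint law of the dose and a potential outcome of any type. We also show that the probit model is nonparametrically saturated, that a continuous IV removes the need to know the link, and that confounding costs nothing in the rate of estimation.

Section 2 gives the notation and the model. Section 3 contains the identification results and examples, and Section 4 treats estimation. Section 5 is a discussion. Proofs are in the appendices.

## 2. Preliminary Results

We observe independent copies of $O=(A,Y,Z,C)$. The dose $A$ is real. The outcome $Y$ lies in a complete separable metric space, so it may be discrete, continuous, a vector or a curve. The IV $Z$ takes both values in $\{0,1\}$ with positive probability, unless stated otherwise. Until Section 4, everything is conditional on the covariate vector $C$, which we suppress.

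Fix a reference dose $b$, and write $F_z(a)=\Pr(A\le a\mid Z=z)$ and $v_z=F_z(b)$. We assume:

(IV.1) Exclusion and consistency: $Y_{az}=Y_a$ and $Y=Y_A$.

(IV.2) Independence: $Y_b\perp\!\!\!\perp Z$.

(IV.3) Relevance: $0<v_0<v_1<1$, after relabeling $Z$ if necessary.

Consistency on the null event $\{A=b\}$ needs a continuity requirement. We call $b$ *regular* if, for each $z$, it is a non-atomic point of the support of $F_z$ and
$$E\{\varphi(Y)-\varphi(Y_b)\mid b-\epsilon<A\le b+\epsilon,\ Z=z\}\to0\qquad(\epsilon\downarrow0)$$
for all bounded Lipschitz $\varphi$. The limit holds, for example, if the curves $a\mapsto Y_a$ are equicontinuous at $b$.

A *link* is a distribution function $G$ whose density $g$ is positive, bounded and continuous on $\mathbb R$. The separable model is
$$\Pr(A\le a\mid Y_b=y,\ Z=z)=G\{q(a,z)+h(y)\}\quad\text{for all }a,\tag{2.1}$$
where $q(a,z)\in[-\infty,\infty]$ and the selection bias function $h(y)\in\mathbb R$ are unknown. Equivalently, $A$ is generated as $m\{Z,W-h(Y_b)\}$, where $W\sim G$ is independent of $(Y_b,Z)$ and $m$ is unknown and nondecreasing in its second argument. For binary $A$ and $b=0$, this is the model of Liu et al. (2020). A constant $h$ means no unmeasured confounding.

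Let $P_z$ be the weak limit of the law of $Y$ given $b-\epsilon<A\le b+\epsilon$ and $Z=z$. It is determined by the observed law. Unmarked integrals are taken against a $\sigma$-finite measure $\nu$ equivalent to $P_0$.

**Lemma 1.** *(i) Assume (IV.1)–(IV.3) and (2.1) at a regular dose $b$. Then $P_0$ and $P_1$ exist, and they and the law of $Y_b$ have positive densities $p_0,p_1,f$. Normalize $q(b,0)=0$ and put $\delta=q(b,1)$. Then $\delta>0$, and there are constants $\lambda_0,\lambda_1>0$ such that, for $z=0,1$,*
$$f(y)\,g\{h(y)+z\delta\}=\lambda_z\,p_z(y),\tag{2.2}$$
$$\int f\,G(h+z\delta)=v_z,\qquad \int f=1.\tag{2.3}$$
*Moreover $q(a,z)=\Lambda^{-1}\{F_z(a)\}$, where $\Lambda(t)=\int f\,G(t+h)$.*

*(ii) Conversely, take an observed law and a Borel set $\mathcal B$ of non-atomic support points of both $F_z$, at which $P_0,P_1$ exist and (IV.3) holds. Suppose (2.2)–(2.3) has a solution for each $b\in\mathcal B$, measurable in $b$. Then one full data law generates the observed law, satisfies the assumptions of (i) at every $b\in\mathcal B$, and has these solutions as its parameters.*

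By part (ii), imposing (2.1) at many doses creates no relation between the laws of the different potential outcomes. In this sense the treatment effect is unrestricted.

## 3. Nonparametric Identification

The system (2.2)–(2.3) has two unknown functions and three unknown constants, and as many equations of each kind. The equations are nonlinear, so this count does not settle uniqueness. The following condition does.

**Condition 1.** The function $\log g$ is strictly concave.

**Proposition 1.** *Let $G$ be a known link, and consider the model defined by (IV.1)–(IV.3) and (2.1) at a regular dose $b$.*

*(i) Under Condition 1, the system (2.2)–(2.3) has at most one solution, and the joint law of $(A,Y_b,Z)$ is identified.*

*(ii) If Condition 1 fails, there are two laws in the model, with a binary outcome, that have the same observed law but different functions $a\mapsto E(Y-Y_b\mid A=a)$.*

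Condition 1 holds for the probit, logit and complementary log–log links. Part (i) needs no completeness condition, no monotonicity or smoothness of $h$, and no lower bound on $v_1-v_0$.

The proof compares two solutions. A larger shift $\delta$ must explain the same likelihood ratio $p_1/p_0$ with a less dispersed selection index. Less dispersion raises the density of the latent index at both of the points where dose $b$ is received. The probability between those points must then increase, which is impossible because it equals the observed $v_1-v_0$.

**Corollary 1.** *Suppose the outcomes are real and integrable, and the assumptions of Proposition 1(i) hold for each $b\in\mathcal B$. Then $E(Y_b)$, the quantiles of $Y_b$, and the ETT $E(Y-Y_b\mid A=a)$ are identified for all $b\in\mathcal B$ and almost every dose $a$ taken.*

For links with light tails, a solution also exists.

**Proposition 2.** *Suppose Condition 1 holds and $\log g(t)/|t|\to-\infty$ as $|t|\to\infty$. For any $0<v_0<v_1<1$ and any positive densities with $\log(p_1/p_0)$ bounded, the system (2.2)–(2.3) has exactly one solution.*

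By Lemma 1(ii), the model then places no restriction on such observed laws. It is just identified in the sense of Robins, Rotnitzky and Scharfstein (2000), and it always returns a proper counterfactual distribution. The proof computes the solution by two nested monotone scalar searches.

**Example 1.** For the probit link, (2.2) gives
$$h=\text{constant}-\delta^{-1}\log(p_1/p_0),\qquad f\propto p_0\exp(h^2/2),$$
and (2.3) determines the constant and $\delta$. The model holds at every dose if $A=\beta Z+U$ and $(U,\{Y_a\})$ is a Gaussian process independent of $Z$, with $\operatorname{var}(U\mid Y_a)>0$. It also allows selection such as $h(y)=y^2$, which no Gaussian copula can represent.

**Example 2.** For the logit link, put $R=(p_1/p_0)^{1/2}$ and $\bar p=(p_0p_1)^{1/2}/\int(p_0p_1)^{1/2}$. Then
$$f=(v_1-v_0)\,\bar p\,\Big\{\frac{\alpha}{R-\alpha}+1+\frac{R}{\beta-R}\Big\},$$
where the constants $0<\alpha<R<\beta$ solve the separate monotone equations
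$$\int\frac{\alpha\,\bar p}{R-\alpha}=\frac{v_0}{v_1-v_0},\qquad\int\frac{R\,\bar p}{\beta-R}=\frac{1-v_1}{v_1-v_0}.$$

One might instead apply the binary model separately to each indicator $1(A\le a)$. This is not enough.

**Example 3.** If $h(y)$ in (2.1) is replaced by $h(a,y)$, then $E(Y_b)$ is not identified, even with the probit link and an IV supported on all of $\mathbb R$.

Proposition 2 implies that a binary IV cannot in general distinguish between links. A continuous IV can. Call a link *smooth* if $\log g$ is four times continuously differentiable with negative second derivative.

**Proposition 3.** *Let $Z$ be a general IV such that the support of $F_Z(b)$ contains an open interval. Consider the model defined by (IV.1), (IV.2) and (2.1) at a regular dose $b$, where $G$ is an unknown smooth link and $h(Y_b)$ has support $\mathbb R$. Then $G$ is identified up to location and scale, and the joint law of $(A,Y_b,Z)$ is identified.*

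This model has no parametric component. The interval may be arbitrarily short, whereas the support condition of Imbens and Newey (2009) requires it to be $(0,1)$.

Finally, the logit link also covers reference doses that are atoms, such as no treatment or one level of an ordinal treatment. For binary $A$, the next result is due to Liu et al. (2020).

**Proposition 4.** *Assume (IV.1), (IV.2) and (2.1) with the logit link. Let $b$ be an atom of $F_0$ and $F_1$, with $F_0(b-)\le F_1(b-)$ and $F_0(b)\le F_1(b)$, at least one inequality being strict. Then the joint law of $(A,Y_b,Z)$ is identified.*

## 4. Estimation

We restore the covariates, on which $f$, $h$ and $q$ may depend freely, and return to a binary IV and a known link. For bounded $\varphi$ and a compact interval $\mathcal B$, the targets are
$$\mu(b)=E\varphi(Y_b),\qquad \psi_w=\int_{\mathcal B}w(b)\mu(b)\,db,$$
where $w$ vanishes outside $\mathcal B$. Let $k_z(y,b,c)$ be the density of $(Y,A)$ given $Z=z$ and $C=c$. Put $v_z(b,c)=\Pr(A\le b\mid Z=z,C=c)$ and $\pi_z(c)=\Pr(Z=z\mid C=c)$, and write $\eta=(k,v,\pi)$.

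**Condition 2.** The link is smooth and $\nu$ is a fixed probability measure. For all $b\in\mathcal B$ and all $c$, the assumptions of Lemma 1(i) hold and $k_z(\cdot,b,c)\propto p_z$. For some constant $K$, we have $|h|\le K$ and $\delta,k_z,\pi_z\in[1/K,K]$.

### 4.1. Inverse weighting and its correction

By (2.2), $f$ is obtained from $p_z$ by weighting with $1/g(h+z\delta)$. We may replace $p_z$ by $k_z$ there, since $\lambda_z$ absorbs the scale. Solving (2.2)–(2.3) at each $(b,c)$ thus gives $T(b,c)=\int\varphi f$ as a functional of $(k,v)$, and $\mu(b)=E\,T(b,C)$.

To remove the first-order bias of a plug-in estimator, we differentiate $T$. Put $x_z=\log f+\log g(h+z\delta)$, and regard
$$M=\big(fG(h),\ fG(h+\delta),\ f\big)^{\top}$$
as a function of $(x_0,x_1,\delta)$. Let $D(y)$ be its Jacobian at the solution and let $J=\int D$. Lemma 3 in Appendix C shows that $J$ is always invertible. With $e_0,e_1,e_2$ the standard basis of $\mathbb R^3$, define
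$$\gamma^{\top}=\Big(\int\varphi\,e_2^{\top}D\Big)J^{-1},\qquad \gamma_z=\gamma^\top e_z,\qquad \chi_z(y)=\frac{\{\varphi(y)e_2-\gamma\}^{\top}D(y)e_z}{k_z(y)}.$$
All of these depend on $(b,c)$. The corrected estimating function is
$$
\begin{aligned}
U_w(O;\eta)={}&\int w(b)T(b,C)\,db+\frac{w(A)\chi_Z(Y,A,C)}{\pi_Z(C)}\\
&+\frac1{\pi_Z(C)}\int w(b)\gamma_Z(b,C)\{1(A\le b)-v_Z(b,C)\}\,db.
\end{aligned}
$$
We use cross-fitting (Chernozhukov et al., 2018). Estimate $\eta$ on one half of the sample, average $U_w(O;\hat\eta)$ over the other, exchange the halves, and call the mean of the two results $\hat\psi_w$. Set $\hat\psi_w=0$ if it is undefined.

### 4.2. Rates and efficiency

Let $\mathbb P_n$ denote the sample average.

**Proposition 5.** *Assume Condition 2 and $\|\hat\eta-\eta\|_\infty=O_P(\epsilon_n)$ with $\epsilon_n\to0$. For any deterministic $w\in L_2(\mathcal B)$, which may depend on $n$,*
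$$\hat\psi_w-\psi_w=\mathbb P_n\{U_w(O;\eta)-\psi_w\}+O_P\big(\|w\|_1\epsilon_n^2+n^{-1/2}\|w\|_2\,\epsilon_n\big).\tag{4.1}$$

*(i) If $w$ is fixed and $\epsilon_n=o(n^{-1/4})$, then $n^{1/2}(\hat\psi_w-\psi_w)$ converges in law to $N(0,\operatorname{var}U_w)$, and $\operatorname{var}U_w$ is the semiparametric efficiency bound.*

*(ii) Suppose $\mu$ is Hölder of order $s$ near an interior point $b$ of $\mathcal B$, and $\epsilon_n^2=O(n^{-s/(2s+1)})$. Let $w$ be a bounded, compactly supported kernel of order at least $s$, centered at $b$, with bandwidth $n^{-1/(2s+1)}$. Then $\hat\psi_w-\mu(b)=O_P(n^{-s/(2s+1)})$.*

Smoothing a corrected estimating function in the dose follows Kennedy et al. (2017). The rate in (ii) cannot be improved uniformly. The submodel with $h=0$, no covariates and binary $Y$ is univariate nonparametric regression, whose pointwise minimax rate over a Hölder ball of order $s$ is $n^{-s/(2s+1)}$ (Stone, 1980).

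## 5. Discussion

Separable selection extends to continuous doses without a parametric model for the effect or for the dose density. With a binary IV, the exact requirement is strict log-concavity of the link density.

Separability remains a substantive assumption. It must hold for each potential outcome whose law is wanted, and in the setting of Proposition 2 it cannot be tested. With a binary IV, results should therefore be reported under several links. We have not studied finite-sample behavior, weak-instrument asymptotics, or estimation of the link in Proposition 3.

## Appendix A. Proofs of propositions

Write $\ell=\log g$, $\bar G=1-G$ and $L_\delta(t)=\ell(t+\delta)-\ell(t)$. Under Condition 1, $L_\delta$ is strictly decreasing for each $\delta>0$. Statements about $y$ hold $\nu$-almost everywhere.

**Proof of Lemma 1.** (i) The function $\Lambda$ is an increasing homeomorphism from $[-\infty,\infty]$ to $[0,1]$. By (IV.2), $F_z(a)=\Lambda\{q(a,z)\}$. This gives the formula for $q$, the equations (2.3), and $\delta>0$.

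For small $\epsilon$, the numbers $t_\pm=q(b\pm\epsilon,z)$ are finite and distinct, and both tend to $z\delta$. Given $b-\epsilon<A\le b+\epsilon$ and $Z=z$, the law of $Y_b$ is its marginal law reweighted by
$$\{G(t_++h)-G(t_-+h)\}/(t_+-t_-).$$
These weights converge boundedly to $g(h+z\delta)>0$, so the laws converge in total variation. By regularity the limit is $P_z$. This proves equivalence of the three laws, and (2.2) with $\lambda_z=\Lambda'(z\delta)$.

(ii) Let $V,V'$ be independent uniform variables, independent of $Z$, and put $A=F_Z^{-1}(V)$. For $b\in\mathcal B$, take $Y_b$ to be a measurable function of $(b,V,V')$ whose density given $V$ is proportional to $f_b\,g\{\Lambda_b^{-1}(V)+h_b\}$. Then $(Y_b,\Lambda_b^{-1}(V))$ has density $f_b(y)g\{t+h_b(y)\}$ and is independent of $Z$. Since $A\le a$ exactly when $V\le F_Z(a)$, model (2.1) holds.

On $\{A=b,Z=z\}$ we have $V=F_z(b)$, so $Y_A$ has conditional law $P_z$. By the differentiation theorem for measures on the line, this is the observed conditional law for $F_z$-almost every $b\in\mathcal B$. For $a\notin\mathcal B$, let every $Y_a$ equal one draw from the observed law of $Y$ given $(A,Z)$. The limit computed in (i) shows that each $b\in\mathcal B$ is regular. ∎

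The next lemma rests on the known concavity of $g\circ G^{-1}$ for log-concave $g$; see Bobkov (1996).

**Lemma 2.** *Under Condition 1, $G/g$ is strictly increasing and $\bar G/g$ is strictly decreasing. For each $\tau\in[-\infty,\infty]$ there are $\omega,\bar\omega\ge0$, not both zero, such that*
$$H_\tau=(\omega G+\bar\omega\bar G)/g$$
*is nonincreasing to the left of $\tau$ and nondecreasing to the right of $\tau$.*

*Proof.* The positive, locally Lipschitz function $\rho=g\circ G^{-1}$ has right derivative $\ell'_+\circ G^{-1}$, so it is strictly concave on $(0,1)$. Hence $\rho(u)/u$ is strictly decreasing and $\rho(u)/(1-u)$ is strictly increasing. This proves the first claim and the cases $\tau=\pm\infty$.

For finite $\tau$, let $l(u)=\omega u+\bar\omega(1-u)$ be a supporting line of $\rho$ at $G(\tau)$. Since $l\ge\rho>0$, the coefficients are nonnegative and not both zero. For $k>0$ the set $\{l-k\rho\le0\}$ is an interval, so $l/\rho$ is quasi-convex. Its minimum is attained at $G(\tau)$, and $H_\tau=(l/\rho)\circ G$. ∎

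**Proof of Proposition 1(i).** Take two solutions and mark the second by tildes, with $\tilde\delta\ge\delta$. Put $t_z=h+z\delta$ and $\tilde t_z=\tilde h+z\tilde\delta$.

*Step 1: for each $z$ there is $\tau_z\in[-\infty,\infty]$ such that $\tilde t_z(y)$ lies between $t_z(y)$ and $\tau_z$ for all $y$.*

Dividing the two equations in (2.2) gives $L_{\tilde\delta}(\tilde h)=L_\delta(h)+\kappa$ for a constant $\kappa$. Thus $\tilde\phi(\tilde t_z)=\phi(t_z)$, where
$$\phi(t)=L_\delta(t-z\delta)+\kappa,\qquad\tilde\phi(t)=L_{\tilde\delta}(t-z\tilde\delta).$$
Both functions are strictly decreasing. Their difference is
$$\tilde\phi(t)-\phi(t)=\begin{cases}\ell(t+\tilde\delta)-\ell(t+\delta)-\kappa,&z=0,\\ \ell(t-\delta)-\ell(t-\tilde\delta)-\kappa,&z=1,\end{cases}$$
which is continuous and nonincreasing.

If the difference has a zero, call it $\tau_z$. When $t_z\le\tau_z$,
$$\tilde\phi(\tau_z)=\phi(\tau_z)\le\phi(t_z)=\tilde\phi(\tilde t_z)\le\tilde\phi(t_z),$$
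so $t_z\le\tilde t_z\le\tau_z$. When $t_z\ge\tau_z$, all the inequalities are reversed. If the difference is always positive, then $\tilde t_z>t_z$ and we take $\tau_z=\infty$. If it is always negative, we take $\tau_z=-\infty$.

*Step 2: $\tilde\lambda_z\ge\lambda_z$ for $z=0,1$.*

Let $H=H_{\tau_z}$ be given by Lemma 2. By (2.2) and (2.3),
$$\lambda_z\int p_zH(t_z)=\omega v_z+\bar\omega(1-v_z)=\tilde\lambda_z\int p_zH(\tilde t_z).\tag{A.1}$$
The middle term is finite and positive. Step 1 gives $H(\tilde t_z)\le H(t_z)$, and the claim follows. By (2.2), we conclude that
$$\tilde f\,g(\tilde t_z)\ge f\,g(t_z),\qquad z=0,1.\tag{A.2}$$

*Step 3: $\tilde\delta=\delta$.*

Suppose $\tilde\delta>\delta$ and fix $y$. If $\tilde t_0\le t_0$, concavity gives $g(\tilde t_0+u)/g(\tilde t_0)\ge g(t_0+u)/g(t_0)$ for $u\ge0$. With (A.2),
$$\int_0^{\tilde\delta}\tilde f\,g(\tilde t_0+u)\,du>\int_0^{\delta}f\,g(t_0+u)\,du.$$
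If $\tilde t_0>t_0$, then $\tilde t_1>t_1$, and $g(\tilde t_1-u)/g(\tilde t_1)\ge g(t_1-u)/g(t_1)$ for $u\ge0$. The same comparison then applies from the right endpoint. In both cases
$$\tilde f\{G(\tilde t_1)-G(\tilde t_0)\}>f\{G(t_1)-G(t_0)\}.$$
Both sides integrate over $y$ to $v_1-v_0$, a contradiction.

Since $\tilde\delta=\delta$, Step 2 applies with the solutions exchanged, so $\tilde\lambda_z=\lambda_z$. Hence $\kappa=0$, $\tilde h=h$ and $\tilde f=f$. Lemma 1 now determines $q$, and so the joint law. ∎

**Proof of Proposition 1(ii).** Suppose every $L_\delta$ with $\delta>0$ is injective, and hence strictly monotone. If some $L_\delta$ were increasing, the sequence $j\mapsto\ell(t+j\delta)$ would be convex on $\mathbb Z$ for every $t$. Then $\sum_jg(t+j\delta)=\infty$ for every $t$, which contradicts integrability of $g$. So every $L_\delta$ is strictly decreasing, and $\ell(t+\delta)+\ell(t-\delta)<2\ell(t)$. By continuity, Condition 1 holds.

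If Condition 1 fails, there are therefore $\delta>0$ and $t\ne t'$ with $L_\delta(t)=L_\delta(t')$. On $\{0,1\}$, put $h(0)=t$, $h(1)=t'$ and $f\propto1/g(h)$. Then (2.2) holds with $p_0=p_1=(1/2,1/2)$. Define $v_z$ by (2.3). Exchanging the outcome labels gives a second solution of the same system.

Take an observed law with continuous, strictly increasing $F_z$ satisfying $F_z(b)=v_z$, and with $Y$ a fair coin independent of $(A,Z)$. By Lemma 1(ii), both solutions generate this law. If $E(Y_b\mid A)=e(A)$ under the first, it equals $1-e(A)$ under the second. Equality would make $Y_b$ independent of $A$. That is impossible, because $\Pr(A\le b\mid Y_b=y)$ is strictly increasing in $h(y)$. ∎

**Proof of Proposition 2.** Let $r=\log(p_1/p_0)$ and $B=\sup r-\inf r$. Under the tail condition, each $L_\delta$ is a homeomorphism of $\mathbb R$. For $\kappa\in\mathbb R$ and $\delta>0$, put
$$h=L_\delta^{-1}(r+\kappa),\qquad f\propto p_0/g(h),\qquad V_z(\kappa,\delta)=\int f\,G(h+z\delta),$$
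with $\int f=1$. Then $h$ is bounded, (2.2) holds, and $V_z$ is jointly continuous.

By Lemma 2,
$$\frac{V_0}{1-V_0}=\frac{\int p_0\,(G/g)(h)}{\int p_0\,(\bar G/g)(h)}$$
is strictly decreasing in $\kappa$. As $\kappa\to\mp\infty$, $h\to\pm\infty$ uniformly, so $V_0$ ranges over $(0,1)$. There is thus a unique $\kappa(\delta)$ with $V_0=v_0$, and it is continuous in $\delta$. Along this curve, $0<V_1-v_0\le\delta\sup g$, so $V_1\to v_0$ as $\delta\to0$.

Let $t^*=G^{-1}(v_0)$. Since $V_0=v_0$, we have $h\ge t^*$ somewhere, and hence $L_\delta(h)\le L_\delta(t^*)+B$ everywhere. As $\delta\to\infty$,
$$L_\delta(t^*-1)-L_\delta(t^*)=L_1(t^*-1)-L_1(t^*-1+\delta)\to\infty.$$
So $h>t^*-1$ everywhere for large $\delta$, and $V_1\ge G(t^*-1+\delta)\to1$. By continuity, $V_1=v_1$ for some $\delta$.

Uniqueness follows from Proposition 1. It also shows that $V_1$ is injective, and so increasing, along the curve. ∎

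**Proof of Proposition 3.** Like the examples of Liu et al. (2020), the proof differentiates an identity between two candidate models.

Let $\sigma=-\ell'$. It is an increasing diffeomorphism from $\mathbb R$ onto an open interval $I$, which contains $0$ because $g$ has a mode. The function $X=\sigma'\circ\sigma^{-1}$ is positive and $C^2$ on $I$. Since $(\sigma^{-1})'=1/X$,
$$\int dx/X(x)\ \text{ diverges at both ends of }I.\tag{A.3}$$
Mark a second model with the same observed law by tildes. We claim that, for some $c>0$,
$$I=c\tilde I,\qquad X(cx)=c^2\tilde X(x).\tag{A.4}$$

Put $\xi=\tilde\Lambda^{-1}\circ\Lambda$, which is $C^1$ with $\xi'>0$. By the proof of Lemma 1, $P_z$ has density $f\,g(u+h)/\Lambda'(u)$ at $u=\Lambda^{-1}(v_z)$. Therefore
$$f\,g(u+h)=\tilde f\,\tilde g\{\xi(u)+\tilde h\}\,\xi'(u)\tag{A.5}$$
for $u$ in a countable dense subset of an open interval. By continuity, (A.5) holds on the whole interval, for all $y$ outside one null set. Reading it at one $y$ as a differential equation shows that $\xi$ is $C^5$ there.

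Put $\alpha=\xi'$, $\beta=-\alpha'/\alpha$ and $B_u(x)=\alpha(u)x+\beta(u)$. Logarithmic differentiation of (A.5) gives
$$\sigma(u+h)=B_u\big[\tilde\sigma\{\xi(u)+\tilde h\}\big].$$
Both $h$ and $\tilde h$ take dense sets of values, so $B_u(\tilde I)=I$. Differentiating again in $u$ and using density, we obtain
$$X\{B_u(x)\}=\alpha^2\tilde X(x)+\alpha'x+\beta'\qquad(x\in\tilde I).\tag{A.6}$$
If $\alpha$ is constant, then $\beta=0$ and (A.4) follows.

Suppose $\alpha'(u_0)\ne0$ for some $u_0$. Then $I$ and $\tilde I$ are unbounded, since otherwise $\alpha$ would be the ratio of their lengths. Differentiating (A.6) twice in $x$ gives $X''\{B_u(x)\}=\tilde X''(x)$. For all $x$ but at most one, $u\mapsto B_u(x)$ has nonzero derivative at $u_0$. Hence $X''$ is locally constant away from at most one point, and so is constant. Thus $X$ and $\tilde X$ are polynomials of degree at most two. By (A.3) at an infinite end, both are affine.

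If $I=\mathbb R$, both are positive constants and (A.4) holds. Otherwise $I$ and $\tilde I$ are half-lines pointing in the same direction. Their endpoints $x_0,\tilde x_0$ are nonzero and have the same sign. By (A.3), $X(x)=d(x-x_0)$ and $\tilde X(x)=\tilde d(x-\tilde x_0)$. The coefficient of $x$ in (A.6) and the relation $B_u(\tilde x_0)=x_0$ give
$$d-\alpha\tilde d=\alpha'/\alpha=\alpha\tilde x_0-x_0.$$
Since $\alpha$ is not constant, $d=-x_0$ and $\tilde d=-\tilde x_0$. Then (A.4) holds with $c=x_0/\tilde x_0$.

By (A.4), $\sigma(t)$ and $c\,\tilde\sigma(ct+c')$ solve the same autonomous differential equation, and they agree at one point for suitable $c'$. They are therefore equal, which gives $G(t)=\tilde G(ct+c')$. After absorbing $c$ and $c'$ into $\tilde q$ and $\tilde h$, the two models have the same link. Proposition 1, applied to two values of $Z$ with distinct $v_z\in(0,1)$, determines $f$ and $h$ up to the normalization. Then $q=\Lambda^{-1}\circ F_z$ for every $z$. ∎

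**Proof of Proposition 4.** For $v\in[0,1]$, put $K_y(v)=f(y)G\{\Lambda^{-1}(v)+h(y)\}$. The increment of $K_y$ over an interval integrates over $y$ to the length of the interval. Its increment over $I_z=(F_z(b-),F_z(b)]$ is observed, being the density of $(Y,A=b)$ given $Z=z$.

Each $K_y$ is a fractional linear function of $\exp\{\Lambda^{-1}(v)\}$, and such functions preserve cross-ratios. So if $x_1,x_2,x_3$ are its increments over three consecutive intervals, then
$$\frac{x_1x_3}{(x_1+x_2)(x_2+x_3)}\tag{A.7}$$
does not depend on $y$.

This expression is strictly monotone in each increment when the other two are fixed. It is also strictly decreasing in $x_2$ when $x_1+x_2$ and $x_2+x_3$ are fixed. Consequently, any two of the increments identify all three, and so do the two sums. Indeed, two models with different constants (A.7) would have an unknown increment strictly ordered at every $y$, although its integral is known.

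If $I_0$ and $I_1$ have four distinct endpoints, they are separated or they overlap, and this observation identifies the three increments. If they have three distinct endpoints, two consecutive increments are obtained directly or by subtraction. In either case, two consecutive increments are identified. Applying the observation again, where necessary, extends them to $v=0$ and to $v=1$.

This identifies $f(y)=K_y(1)$ and $K_y(v)$ at some interior $v$. Hence $h$ is identified up to a constant, and so is the joint law. ∎

## Appendix B. Proofs for examples in Section 3

**Proof of Example 1.** Here $L_\delta(t)=-\delta t-\delta^2/2$, which gives both formulas. In the Gaussian case, $U$ given $Y_b$ is normal with linear mean and constant positive variance, so (2.1) holds. ∎

**Proof of Example 2.** Write $f=N_1+N_2+N_3$, with $N_1=fG(h)$ and $N_3=f\bar G(h+\delta)$. Put $x=e^h$ and $d=e^\delta$. By (2.2),
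$$N_2=\frac{f\,x(d-1)}{(1+x)(1+dx)}\propto(p_0p_1)^{1/2},\qquad R=\beta\,\frac{1+x}{1+dx},$$
where $\beta=(d\lambda_0/\lambda_1)^{1/2}$. Hence $N_2=(v_1-v_0)\bar p$. With $\alpha=\beta/d$,
$$\frac{N_1}{N_2}=\frac{1+dx}{d-1}=\frac{\alpha}{R-\alpha},\qquad\frac{N_3}{N_2}=\frac{1+x}{(d-1)x}=\frac R{\beta-R}.$$
The two scalar equations state that $\int N_1=v_0$ and $\int N_3=1-v_1$. ∎

**Proof of Example 3.** Take $b=0$, $\Pr(Y_0=1)=1/3$, $\Pr(Y_0=0)=2/3$ and
$$\Pr(A\le a\mid Y_0=y,Z=z)=\Phi\{z+(1+y)a\}.$$
The law of $Y_0$ given $A=0$ and $Z=z$ is proportional to $(1+y)f(y)$, so it is that of a fair coin. For $a\neq0$, let $Y_a$ be one independent fair coin. Then $0$ is a regular dose. Replacing $Y_0$ by $1-Y_0$ preserves the assumptions and the observed law, but changes $E(Y_0)$ to $2/3$. ∎

## Appendix C. Rates and efficiency

For a smooth link, $(\log f,h,\delta)\mapsto(x_0,x_1,\delta)$ is injective on $\{\delta>0\}$ and has Jacobian determinant $\ell'(h+\delta)-\ell'(h)\ne0$. So $M$ is a $C^4$ function on an open set. With $\theta=(\log\lambda_0,\log\lambda_1,\delta)$, the system becomes
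$$\int M\{\theta+(\log k_0,\log k_1,0)\}=(v_0,v_1,1)^{\top},\tag{C.1}$$
and $J$ is its derivative in $\theta$.

**Lemma 3.** *Under Condition 2, $J$ is invertible, and $\|J^{-1}\|$ is bounded by a constant depending only on $G$ and $K$.*

*Proof.* Suppose $J(a_0,a_1,d)^{\top}=0$, where we may take $d\ge0$. Use dots for derivatives in this direction, and put $t_z=h+z\delta$. Then $\dot f/f+\ell'(t_z)\dot t_z=a_z$ and $\dot t_1-\dot t_0=d$, so
$$\dot t_z=\frac{d\,\ell'(t_{1-z})-(a_1-a_0)}{\ell'(t_0)-\ell'(t_1)}.$$
The denominator is positive and the numerator is nonincreasing in $t_z$. So there is $\tau_z\in[-\infty,\infty]$ with $\dot t_z\ge0$ for $t_z<\tau_z$ and $\dot t_z\le0$ for $t_z>\tau_z$.

For $H=H_{\tau_z}$, the quantity $\lambda_z\int k_zH(t_z)$ is a linear combination of the coordinates of $\int M$, as in (A.1). Its derivative therefore vanishes, which gives
$$a_z\int k_zH(t_z)=-\int k_zH'(t_z)\,\dot t_z\ge0.$$
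Thus $a_0,a_1\ge0$. If $d=0$, the same argument applies to the opposite direction, so $a_0=a_1=0$.

Suppose $d>0$. At each $y$, either $\dot t_0\le0$ or $\dot t_1>0$. In the first case, for $u\geq 0$ the derivative of $\log\{fg(t_0+u)\}$ is
$$a_0+\{\ell'(t_0+u)-\ell'(t_0)\}\dot t_0\ge0.$$
So $f\{G(t_1)-G(t_0)\}=\int_0^\delta fg(t_0+u)\,du$ has derivative at least $d\,fg(t_1)>0$. In the second case, use $\int_0^\delta fg(t_1-u)\,du$ in the same way. The derivative is thus positive at every $y$, while its integral is zero. This is a contradiction, so $J$ is invertible.

The matrix $D/f$ is a continuous function of $(h,\delta)$ alone. Hence $J$ depends continuously on $\delta\in[1/K,K]$ and on the law of $h(Y_b)$ on $[-K,K]$. These pairs form a compact set under weak convergence, and the argument above applies to each of them. The uniform bound follows. ∎

**Proof of Proposition 5.** Under Condition 2, the arguments of $M$ in (C.1) lie in a fixed compact subset of its domain. By Lemma 3 and the implicit function theorem in the supremum norm, (C.1) is solvable on a ball of fixed radius around the true $(k,v)$. The solution is unique by Proposition 1. On this ball, uniformly in $(b,c)$, $T$ has a bounded second derivative, and $T,\chi_z,\gamma_z$ are bounded and Lipschitz.

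Differentiating (C.1) and $T=\int\varphi\,e_2^\top M$, and eliminating $\dot\theta$, gives
$$\dot T=\sum_z\Big(\int\chi_z\dot k_z+\gamma_z\dot v_z\Big).$$
The definition of $\gamma$ also gives $\int\chi_zk_z=0$. Both identities hold at every point of the ball.

Condition on the training half, and suppose $\epsilon=\|\hat\eta-\eta\|_\infty$ is small. Then $E\,U_w(O;\hat\eta)-\psi_w$ equals
$$E\int w(b)\Big[\hat T-T+\sum_z\frac{\pi_z}{\hat\pi_z}\Big\{\int\hat\chi_z(k_z-\hat k_z)+\hat\gamma_z(v_z-\hat v_z)\Big\}\Big]db.$$
Expanding $T$ about $\hat\eta$ and using $\pi_z/\hat\pi_z=1+O(\epsilon)$, we get
$$E\,U_w(O;\hat\eta)-\psi_w=O(\|w\|_1\epsilon^2).\tag{C.2}$$
The dose density is bounded on $\mathcal B$, and $\|w\|_1=O(\|w\|_2)$. Hence, in $L_2(P)$,
$$\|U_w(\cdot;\eta)\|=O(\|w\|_2),\qquad\|U_w(\cdot;\hat\eta)-U_w(\cdot;\eta)\|=O(\|w\|_2\,\epsilon).$$
Chebyshev's inequality on each half proves (4.1).

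For (i), the central limit theorem gives normality. For efficiency, take $dP_t=(1+tS)\,dP$, with $S$ bounded, continuous and of mean zero. Then $\|\eta_t-\eta\|_\infty=O(t)$, so (C.1) remains solvable for small $t$. By Lemma 1(ii), $P_t$ is an observed law of the model. Such scores are dense among the square-integrable functions of mean zero, so the tangent space is the whole of that space.

Now apply (C.2) with $P_t$ as the truth and $\eta$ as the estimate. This gives
$$\psi_w(P_t)=\psi_w(P)+t\,E\{U_w(O;\eta)S\}+O(t^2).$$
So $U_w-\psi_w$ is the efficient influence function.

For (ii), let $\Delta=n^{-1/(2s+1)}$. Then $\|w\|_1=O(1)$ and $\|w\|_2=O(\Delta^{-1/2})$, and Taylor's theorem gives $\psi_w-\mu(b)=O(\Delta^s)$. Substituting in (4.1) completes the proof. ∎
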